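# VARIABLE SELECTION BY t-STATISTICS WITH NEARLY AS MANY RANDOM COVARIATES AS OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zheng and Loh (1997) proved that a fixed linear model can be selected consistently from $M$ random covariates by ordering them with t-statistics and minimizing a penalized residual sum of squares, provided that $M^{1+\eta}=o(n)$. We show that, with a suitable penalty, $(n-M)/\log n\to\infty$ is enough. We assume that the errors and the standardized covariates have more than two moments, and that the covariates satisfy a one-sided thin-shell condition. This condition holds for log-concave vectors and for linear transformations of independent variables, with arbitrary covariance. With more than four moments and $M\to\infty$, the ordering is correct once the smallest standardized coefficient exceeds $\{\sqrt{2\log s}+\sqrt{2\log(M-s)}\}/\sqrt{n-M}$ by a fixed factor, whatever the number $s$ of true covariates. Counterexamples show that the logarithmic gap, this threshold and the exponent four are sharp for the ordering. If in addition $n-M\ge M^{1-o(1)}$, thresholding the t-statistics attains the minimax signal strength for unrestricted $s$, including the constant.

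*Key words and phrases:* Exact recovery, log-concave distribution, random covariates, residual degrees of freedom, t-statistic.

## 1. Introduction

Suppose that $n$ observations follow the linear model

$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

in which $x_i$ is a random vector of $M=M_n<n$ covariates. The aim of variable selection is to recover the true model $\Gamma=\{j:\beta_j\ne0\}$. We write $s=|\Gamma|$, and $m=n-M$ for the residual degrees of freedom.

Zheng and Loh (1995, 1997) studied a method that compares only $M+1$ nested models. Let $T_1,\dots,T_M$ be the t-statistics and $\hat\sigma^2$ the residual mean square of the full least squares fit. Let $\mathrm{RSS}(S)$ be the residual sum of squares of model $S$. Arrange the indices so that $|T_{j_1}|\ge\dots\ge|T_{j_M}|$, and put

$$\hat\Gamma=\{j_1,\dots,j_{\hat k}\},\qquad \hat k=\arg\min_{0\le k\le M}\big[\mathrm{RSS}(\{j_1,\dots,j_k\})+h_n(k)\hat\sigma^2\big],\tag{2}$$

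where $h_n\ge0$ is a penalty. The main result of their 1997 paper, Theorem 2, states that

$$\Pr\Big(\min_{j\in\Gamma}|T_j|>\max_{j\notin\Gamma}|T_j|\Big)\to1\tag{3}$$

and that $\hat\Gamma$ is consistent. It requires a fixed true model, a second moment matrix with eigenvalues bounded away from zero, and a penalty that grows faster than $M$ but more slowly than $n$. It also requires $M^{1+\eta}=o(n)$ and covariate moments of order $4\lceil2/\eta\rceil$, for some $\eta>0$. The proof approximates the sample second moment matrix by its expectation. With the eigenvalue bound of Srivastava and Vershynin (2013) this approach reaches $M=o(n)$, beyond which the approximation is false.

Later work on selection by t-statistics includes Bunea, Wegkamp and Auguste (2006) and Pokarowski, Mielniczuk and Teisseyre (2012). The largest dimensions of which we know are treated in the literature on knock-one-out statistics, the multivariate form of $T_j^2$. Bai, Fujikoshi and Hu (2018) and Bai, Choi, Fujikoshi and Hu (2023) prove consistency for a growing number of responses, errors with four moments and $M/n\to\alpha<1$. Their signal condition is imposed on the realized design.

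A separate line of work allows $M$ to exceed $n$ by assuming that $\Gamma$ is sparse; see Wainwright (2009), Wang, Dunson and Leng (2016), Ndaoud and Tsybakov (2020) and Gao and Aragam (2025). Those methods are preferable for sparse, well-conditioned problems. They do not cover an unrestricted true model with an arbitrary covariance matrix. In that setting $M>n$ is out of reach, because the other columns of the design can then reproduce any given column.

In this paper we determine how far the t-statistic method extends. Under the moment and thin-shell conditions of Section 2, it works for fixed signals whenever $m/\log n\to\infty$. For example, $M=n-\lceil\log^2n\rceil$ is allowed. With more than four moments we also find the exact signal strength at which the ordering becomes correct. The threshold is the one known for the normal means problem (Butucea, Ndaoud, Stepanova and Tsybakov (2018), Gao and Stoev (2020)), with $m$ in the role of the sample size. For normal covariates and errors this follows easily from Wishart theory. To our knowledge, no earlier result covers non-normal, dependent covariates when $M/n\to1$.

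The difficulty is to control all $M$ standard errors and all $M$ vectors of least squares weights for a nearly singular design. Local laws for sample covariance matrices (Bloemendal et al. (2014), Ma and Misiakiewicz (2026)) lose small powers of $n$, and so do not reach logarithmic $m$. We instead adjoin normal columns until the design has a null space, and follow high moments of the projection on that space as rows are added. A first moment recursion of this kind, for independent entries, appears in Letwin and Polavarapu (2026). We also use the small-ball method of Koltchinskii and Mendelson (2015), and a leverage identity like the one in Mourtada (2022). One auxiliary step bounds the smallest singular value. Stronger bounds of that type are given by Rudelson and Vershynin (2009) for independent sub-Gaussian entries, and by Fernandez, Livshyts and Mui (2025) for log-concave matrices that are tall or have independent columns.

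Section 2 contains the consistency theorems and Section 3 the matching negative results. Section 4 verifies the conditions for two classes of covariates. All proofs are in the Appendix.

## 2. Consistency with Few Residual Degrees of Freedom

The vector $\beta$ and the distribution of the covariates may change with $n$. To avoid trivial cases we take $1\le s<M$. Let $\Sigma=E(x_1x_1')$ and $z_i=\Sigma^{-1/2}x_i$. The following conditions are used, with constants that do not depend on $n$.

(A1) The $x_i$ are i.i.d., $\Sigma$ is nonsingular, and the $x_i$ are independent of the errors. The $\epsilon_i$ are i.i.d. from a fixed distribution with mean 0 and variance $\sigma^2\in(0,\infty)$.

(A2) For some $q>2$ and $K<\infty$, $E|v'z_1|^q\le K$ for all unit vectors $v$.

(A3) Either $M/n\to0$, or there are $\gamma\in(0,1)$ and $K<\infty$ such that every orthogonal projection $P$ of rank $r\ge1$ satisfies

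$$\Pr\big(\|Pz_1\|^2<r-Kr^{1-\gamma}\big)\le K\exp(-r^\gamma).\tag{4}$$

(A4) $m/\log n\to\infty$.

Since $E\|Pz_1\|^2=r$, inequality (4) says that a projection of $z_1$ is seldom much shorter than its root mean square length. We call it the thin-shell condition.

Let $\omega_j=(\Sigma^{-1})_{jj}$, so that $1/\omega_j$ is the mean square error of the population regression of the $j$th covariate on the others. Define

$$\theta_j=\frac{\beta_j}{\sigma\sqrt{\omega_j}},\qquad\theta=\min_{j\in\Gamma}|\theta_j|,\qquad\tau_n=\sqrt{2\log s}+\sqrt{2\log(M-s)}.$$

### 2.1. The ordering step

**Theorem 1.** *Under conditions* (A1)–(A4), *property* (3) *holds in each of the following cases.*

(a) $\liminf_n\theta>0$, *and either* $E|\epsilon_1|^q<\infty$ *or* $\limsup_nM/n<1$.

(b) $M\to\infty$ *and* $\sqrt m\,\theta\ge(1+\delta)\tau_n$ *for a fixed* $\delta>0$, *and either* $q>4$ *and* $E|\epsilon_1|^q<\infty$, *or the errors are normal.*

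**Remark.**

1. The assumptions of Zheng and Loh (1997) imply (A2) with $q=4$, and $M/n\to0$. They also imply that $\theta$ is bounded away from zero. Their ordering result is therefore contained in case (a), with no additional moment of the errors.
2. There is no restriction on $s$, and $\Sigma$ enters only through $\theta$.
3. Condition (A3) cannot simply be dropped. Let $x_1$ equal 0 or a $N(0,2I)$ vector, each with probability $1/2$. Then (A2) holds for every $q$. If $M\ge0.6n$, however, the design is singular with probability tending to one.

### 2.2. The selection step

A penalty of larger order than $M$ is of no use when $M$ is comparable to $n$. The second alternative in (B2) below replaces it.

(B1) $h_n(s)=o\{(n-s)\theta^2\}$.

(B2) Either $\min_{k>s}\{h_n(k)-h_n(s)\}/M\to\infty$, or $E|\epsilon_1|^q<\infty$ and

$$\min_{k>s}\frac{h_n(k)-h_n(s)}{(k-s)\,n^{2/q}\log n}\to\infty.$$

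**Theorem 2.** *Suppose that* (A1)–(A4) *and* (B1)–(B2) *hold, together with case* (a) *or case* (b) *of Theorem* 1. *Then criterion* (2) *satisfies* $\Pr(\hat\Gamma=\Gamma)\to1$.

**Remark.**

1. The penalty conditions of Zheng and Loh (1997) imply (B1) and the first alternative in (B2). Thus Theorem 2 contains their consistency theorem.
2. Let $s$ be bounded, $\liminf\theta>0$ and $E|\epsilon_1|^q<\infty$. Then $h_n(k)=kn/\log n$ works for every $q>2$ and every $M$ allowed by (A4). If $q\ge3$, so does the penalty $kn^{0.7}$ used in their simulations.

For a linear penalty, (B1) and (B2) together limit the size of $s$. Cutting the ordered list at a threshold avoids this limitation.

**Corollary 1.** *Assume* (A1)–(A4). *In case* (a), *the set* $\{j:|T_j|>c\sqrt m\}$ *is consistent for* $\Gamma$ *whenever* $0<c<\liminf\theta$. *In case* (b), *the set* $\{j:T_j^2>2(1+\delta)\log M\}$ *is consistent for* $\Gamma$ *whenever*

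$$m\theta^2\ge8(1+\delta)\log M.\tag{5}$$

## 3. Sharpness of the Conditions

The next theorem shows that neither $\tau_n$ nor (A4) can be improved for the ordering. It applies to every distribution of uncorrelated covariates that our conditions allow.

**Theorem 3.** *Assume* (A1)–(A3) *with* $\Sigma=I$ *and normal errors, and let* $m\to\infty$. *Let all nonzero coefficients have absolute value* $\sigma\theta$.

(a) *Suppose that* $s\le M/2$, $\theta\to0$, $m\theta^2\to\infty$ *and* $\sqrt m\,\theta\le(1-\delta)\tau_n$ *for a fixed* $\delta>0$. *Then the probability in* (3) *tends to zero, and so does* $\Pr(\hat\Gamma=\Gamma)$ *for every penalty.*

(b) *If* (A4) *fails, then* (3) *fails for* $s=1$ *and some* $\theta>0$ *that does not depend on* $n$.

The exponent four in Theorem 1(b) cannot be lowered either.

**Theorem 4.** *For each* $q\in(2,4)$ *there is a model satisfying* (A1)–(A4), *with* $E|\epsilon_1|^q<\infty$, $M\to\infty$ *and* $\sqrt m\,\theta/\tau_n\to\infty$, *in which the probability in* (3) *is at most* $1/2+o(1)$.

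Our last negative result concerns all selection methods.

**Theorem 5.** *Let* $x_1\sim N(0,I)$, *let the errors be normal, and let* $\min(M,m)\to\infty$. *Suppose that* $\theta_*>0$ *and* $m\theta_*^2\le8(1-\delta)\log\min(M,m)$ *for a fixed* $\delta>0$. *Then every estimator* $\tilde\Gamma$ *satisfies*

$$\inf_{\beta:\ \theta\ge\theta_*}\Pr(\tilde\Gamma=\Gamma)\to0.$$

**Remark.**

1. If $m\ge M^{1-o(1)}$, Theorem 5 matches (5). The second rule of Corollary 1 then attains the minimax signal strength with the exact constant. If $m\ge M^c$ for some $c>0$, it does so up to a constant factor.
2. Three questions are left open: whether another method does better when $m$ is of smaller order than $M^{1-o(1)}$, whether Theorem 1(b) holds at $q=4$, and whether a finite error variance suffices in Theorem 1(a) when $M/n\to1$.

## 4. Examples

**Proposition 1.** *Let* $x_1=A\xi$ *or* $x_1=A(1,\xi')'$, *where* $A$ *is any nonsingular matrix and* $\xi$ *has mean zero and identity covariance. Then* (A2) *and* (4) *hold in each of the following cases.*

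(a) *The coordinates of* $\xi$ *are independent, with uniformly bounded absolute moments of order* $q>2$.

(b) $\xi$ *has a log-concave density. In this case* (A2) *holds for every* $q$.

Case (a) includes discrete and heavy-tailed covariates. Case (b) includes the uniform distribution on any convex body, where there need be no independence at all.

## Appendix

We rescale so that $\sigma=1$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, and $\|\cdot\|$ is the Euclidean or operator norm. Standard inequalities that are cited only by name can be found in Boucheron, Lugosi and Massart (2013). We also use Lemma 1 of Laurent and Massart (2000). It states that for a standard normal vector $w$, a matrix $D\succeq0$ and $x>0$, each of the events

$$w'Dw-\mathrm{tr}D>2\|D\|_F\sqrt x+2\|D\|x,\qquad\mathrm{tr}D-w'Dw>2\|D\|_F\sqrt x\tag{6}$$

has probability at most $e^{-x}$.

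Let $Z$ have rows $z_i'$, and put $G=(Z'Z)^{-1}$ and $G_i=(Z'Z-z_iz_i')^{-1}$. By Lemma 3, $G$ exists with probability tending to one, and we argue on that event. Define

$$u_j=\omega_j^{-1/2}\Sigma^{-1/2}e_j,\qquad g_j=u_j'Gu_j,\qquad a_j=g_j^{-1/2}ZGu_j.$$

Both $u_j$ and $a_j$ are unit vectors, and

$$\hat\sigma T_j=\theta_jg_j^{-1/2}+a_j'\epsilon.\tag{7}$$

Lemmas 1–5 are proved at the end. They concern only the covariates and do not use the theorems.

**Proof of Theorem 1.**

1\. *The standard errors.* By (A4), Lemma 4 applies to $u_1,\dots,u_M$. Hence

$$\min_jg_j^{-1/2}\ge\{1-o_P(1)\}\sqrt m.\tag{8}$$

2\. *Errors with finite variance.* Write $\epsilon=\epsilon^\flat+\epsilon^\sharp$, where $\epsilon_i^\flat$ is $\epsilon_i1\{|\epsilon_i|\le t\}$ minus its mean. Then $v_t=E(\epsilon_1^\sharp)^2\to0$ as $t\to\infty$.

Let $Q=I-ZGZ'$. Given $Z$, the variable $\|Q\epsilon^\flat\|^2$ has mean $m\,\mathrm{var}(\epsilon_1^\flat)$ and, for fixed $t$, variance $O(m)$. The variable $\|Q\epsilon^\sharp\|^2$ has mean $mv_t$. Letting $n$ and then $t$ tend to infinity gives $\hat\sigma\to_P1$.

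Similarly, $\max_j|a_j'\epsilon^\flat|=O_P(\sqrt{\log n})$ by Hoeffding's inequality, and $E\{\max_j(a_j'\epsilon^\sharp)^2\mid Z\}\le Mv_t$. Therefore

$$\max_j|a_j'\epsilon|=o_P(\sqrt n).\tag{9}$$

3\. *Errors with $q$ moments.* Fix $\eta>0$ and put

$$\mu_i=\max_j|a_{j,i}|,\qquad b=n^\eta\min\{n^{2/q-1/2},\ n^{1/q-1/2}m^{1/2}\}.\tag{10}$$

By Lemma 5, $\Delta=b^{-q}\sum_i\mu_i^q\to_P0$. Condition on $Z$ and let $\tilde\epsilon_i=\epsilon_i1\{\mu_i|\epsilon_i|\le b\}$. Then $\tilde\epsilon=\epsilon$ except with probability at most $\Delta E|\epsilon_1|^q$, and

$$|a_j'E\tilde\epsilon|\le\sum_i\mu_i(\mu_i/b)^{q-1}E|\epsilon_1|^q=b\Delta E|\epsilon_1|^q.$$

The terms of $a_j'(\tilde\epsilon-E\tilde\epsilon)$ are independent and bounded by $2b$, with total variance at most 1. By Bernstein's inequality, the absolute value of their sum exceeds $\sqrt{2x}+2bx$ with probability at most $2e^{-x}$. So for any nonrandom nonempty set $J$,

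$$\max_{j\in J}|a_j'\epsilon|\le\sqrt{2\log|J|}+O_P(1+b\log n).\tag{11}$$

For small $\eta$ we have $b\log n=o(\sqrt m)$ if $q>2$, and $b\log n=o(1)$ if $q>4$. For normal errors, (11) holds with $b=0$.

4\. *Conclusion.* By (7) and (8),

$$\min_{j\in\Gamma}\hat\sigma|T_j|\ge\{1-o_P(1)\}\sqrt m\,\theta-\max_{j\in\Gamma}|a_j'\epsilon|,\qquad\max_{j\notin\Gamma}\hat\sigma|T_j|=\max_{j\notin\Gamma}|a_j'\epsilon|.\tag{12}$$

In case (a), both maxima of $|a_j'\epsilon|$ are $o_P(\sqrt m)$, by (9) or by (11) and (A4). In case (b), their sum is at most $\tau_n+O_P(1)$, and $\tau_n\to\infty$. Either way (3) follows.

**Proof of Theorem 2.**

By Theorem 1 we may assume that the first $s$ ordered indices form $\Gamma$. Recall that $\hat\sigma\to_P1$.

1\. *Underfitting.* Consider the regression on the covariates in $\Gamma$ alone. Its standardized covariate vector is $Oz_i$ for a matrix $O$ with orthonormal rows, so it inherits (A1)–(A4). It has $n-s\ge m$ residual degrees of freedom, and its values of $|\theta_j|$ are no smaller than before.

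In this regression the square of (7) equals $\mathrm{RSS}(\Gamma\setminus\{j\})-\mathrm{RSS}(\Gamma)$. Apply the first inequality in (12), together with (9) or (11). In both cases we obtain, with probability tending to one,

$$\min_{j\in\Gamma}\{\mathrm{RSS}(\Gamma\setminus\{j\})-\mathrm{RSS}(\Gamma)\}\ge c(n-s)\theta^2.$$

Every proper subset of $\Gamma$ lies in some $\Gamma\setminus\{j\}$. Hence (B1) excludes $\hat k<s$.

2\. *Overfitting.* Let $P_S$ be the projection on the columns of the design in $S$. For $S\supset\Gamma$,

$$\mathrm{RSS}(\Gamma)-\mathrm{RSS}(S)=\|(P_S-P_\Gamma)\epsilon\|^2\le\epsilon'ZGZ'\epsilon=O_P(M).$$

This excludes $\hat k>s$ under the first alternative in (B2).

Under the second alternative, $\max_i|\epsilon_i|\le n^{1/q}$ with probability tending to one. The errors truncated at this level have a mean vector of squared length $O(n^{2/q-1})$. There are at most $n^l$ sets $S\supset\Gamma$ with $|S|=s+l$. For each of them, the unit sphere in the range of $P_S-P_\Gamma$ has a $1/2$-net of at most $5^l$ points. Apply Hoeffding's inequality to the centered truncated errors, given $Z$, and sum over the nets, the sets and $l\ge1$. With probability tending to one,

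$$\|(P_S-P_\Gamma)\epsilon\|^2\le C(|S|-s)n^{2/q}\log n\quad\text{for all }S\supsetneq\Gamma.$$

Again $\hat k>s$ is excluded.

**Proof of Corollary 1.**

Case (a) is immediate from (12). In case (b), (11) and (12) show that the statistics outside $\Gamma$ are at most $\{1+o_P(1)\}\sqrt{2\log M}$ in absolute value. Under (5), those in $\Gamma$ are at least $\{2\sqrt{1+\delta}-1-o_P(1)\}\sqrt{2\log M}$. The threshold $\sqrt{1+\delta}\sqrt{2\log M}$ lies strictly between these bounds.

**Proof of Theorem 3.**

(a) Put $\rho=\sqrt m\,\theta$, so that $\rho\to\infty$ and $\rho^2=o(m)$. Let

$$t_1=\min\{\sqrt{2\log s},\ \rho\},\qquad t_0=\min\{\sqrt{2\log(M-s)},\ 2\rho\}.$$

Since $s\le M/2$, we have $t_0\ge\rho/2$. Considering in turn the cases $t_0=2\rho$, $t_1=\rho$ and $t_0+t_1=\tau_n$ gives

$$0\le\rho-t_1\le t_0-\min(\delta,1/2)\rho.\tag{13}$$

Choose $J_1\subset\Gamma$ and $J_0\subset\Gamma^c$ with $|J_k|=\lfloor\exp(t_k^2/2)\rfloor$. Then $\log|J_k|=o(m)$. Apply Lemma 4 to the vectors $e_j$ and $(e_j\pm e_l)/\sqrt2$, for distinct $j,l\in J_0\cup J_1$. For some sequence $\eta_n\to0$, all these vectors satisfy $mv'Gv\le1+\eta_n$ with probability tending to one.

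The second assertion of Lemma 4 holds along every sequence of unit vectors, and hence uniformly. We may therefore also arrange that $\max_j\Pr(mG_{jj}<1-\eta_n)\to0$. By Markov's inequality, the set $J_k^*=\{j\in J_k:mG_{jj}\ge1-\eta_n\}$ contains at least half of $J_k$ with probability tending to one.

For distinct $j,l\in J_k^*$, the bounds for $(e_j\pm e_l)/\sqrt2$ give $m|G_{jl}|\le2\eta_n$. Thus $a_j'a_l=G_{jl}(G_{jj}G_{ll})^{-1/2}\to0$ uniformly. Given $Z$, the $a_j'\epsilon$ are standard normal. Slepian's inequality, the union bound and Gaussian concentration yield

$$\max_{j\in J_0^*}a_j'\epsilon=t_0+o_P(\rho),\qquad\min_{j\in J_1^*}\mathrm{sign}(\beta_j)\,a_j'\epsilon=-t_1+o_P(\rho).$$

By (7), the index attaining the minimum has $\hat\sigma|T_j|=\rho-t_1+o_P(\rho)$. By (13), with probability tending to one it is ranked strictly below a covariate outside $\Gamma$.

(b) Pass to a subsequence on which $m=O(\log n)$, so that $\tau_n\sim\sqrt{2\log n}$. Suppose that (3) held for every fixed $\theta>0$. A diagonal argument would give a sequence $\theta\to0$, with $m\theta^2\to\infty$, along which (3) holds. For this sequence $\sqrt m\,\theta=o(\tau_n)$, which contradicts (a).

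**Proof of Theorem 4.**

Choose $\alpha\in(q,4)$ and $\kappa>0$ with $\alpha(1/2+2\kappa)<2-\kappa$. Note that $\alpha\kappa<1$. Let the entries of $Z$ and the errors be i.i.d. and symmetric, with unit variance and tail probabilities of exact order $t^{-\alpha}$. Take $\Sigma=I$, $M=\lfloor n^{1-\kappa}\rfloor$, $\Gamma=\{1\}$ and $\sqrt m\,\theta=n^{\kappa/2}$. Conditions (A1)–(A4) hold by Proposition 1. By (7) and Lemma 4, $\hat\sigma|T_1|=O_P(n^{\kappa/2})$.

Call a pair $(i,j)$ with $j\ge2$ a spike if $|\epsilon_i|\ge n^\kappa$ and $|z_{ij}|\ge n^{1/2+\kappa}$. The expected number $\nu$ of spikes is of order $n^{2-\kappa-\alpha(1/2+2\kappa)}$, which diverges. The number of large errors is binomial with diverging mean, and given the errors the number of spikes is binomial. So there are $\{1+o_P(1)\}\nu$ spikes.

Call a spike good if both of the following hold:

- the other entries of column $j$ have squared length at most $n^{1+\kappa}$;
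- the $i$th diagonal entry of the projection on the other columns is at most $1/4$.

This diagonal entry has mean at most $M/n$. By independence and Markov's inequality, the expected number of spikes that are not good is $O(n^{-\kappa}\nu)$. Hence a good spike exists with probability tending to one.

The vector $a_j$ is the normalized residual of column $j$ on the other columns. For a good spike and large $n$,

$$|a_{j,i}|\ge\frac{3/4-n^{-\kappa/2}}{1+n^{-\kappa/2}}\ge\frac12.$$

Select a good spike using only $Z$ and the absolute values of the errors. At least one of the two equally likely signs of $\epsilon_i$ makes $|a_j'\epsilon|\ge n^\kappa/2$. Thus $|T_j|>|T_1|$ with probability at least $1/2-o(1)$.

**Proof of Theorem 5.**

Let $k=\lfloor\min(M,m)/\log\min(M,m)\rfloor$ and $J=\{1,\dots,k\}$. Draw the $\beta_j$ independently, uniformly from $\{0,\theta_*\}$ for $j\in J$ and from $N(0,\kappa^2)$ for $j\notin J$.

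Fix $n$ and let $\kappa\to\infty$. The probability that $\theta\ge\theta_*$ and $1\le s<M$ tends to $1-2^{-k}$. Given $Z$ and $\beta_J$, the vector $P_{J^c}y$ is independent of $(I-P_{J^c})y$. Its normal distribution approaches, in total variation, one that does not involve $\beta_J$. It therefore suffices to show that $\beta_J$ cannot be recovered from $Z$ and $(I-P_{J^c})y$.

In orthonormal coordinates this is the regression $\tilde y=\sum_{j\in J}\beta_j\tilde x_j+\tilde\epsilon$. Here $\tilde x_1,\dots,\tilde x_k,\tilde\epsilon$ are independent standard normal vectors of dimension $m+k\sim m$. The Bayes rule is least squares over $\{0,\theta_*\}^k$.

Following Fletcher, Rangan and Goyal (2009), we compare the truth with its nearest neighbors. Switching coordinate $j$ changes the residual sum of squares by

$$\theta_*^2\|\tilde x_j\|^2-2\theta_*\varsigma_j\tilde x_j'\tilde\epsilon,$$

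where $\varsigma_j=\pm1$ is determined by $\beta_j$. By (6), $\max_j\|\tilde x_j\|^2=\{1+o_P(1)\}m$. Given $\tilde\epsilon$ and $\beta_J$, the $\varsigma_j\tilde x_j'\tilde\epsilon$ are i.i.d. normal, so their maximum is $\{1+o_P(1)\}\sqrt{2m\log k}$. Since $\log k\sim\log\min(M,m)$, some switch lowers the sum of squares with probability tending to one. The Bayes rule then errs.

**Proof of Proposition 1.**

The vector $z_1$ is an orthogonal transformation of $\xi$ or of $(1,\xi')'$, and the conditions are invariant under such transformations. Restricting the range of $P$ to vectors with first coordinate zero lowers the rank by at most one and does not increase $\|Pz_1\|$. So it suffices to treat $z_1=\xi$. Small values of $r$ are absorbed into $K$.

(a) Rosenthal's inequality gives (A2). For (4), put $t=r^{1/8}$ and $J=\{j:|\xi_j|\le t\}$. The sum $\sum_{j\notin J}P_{jj}$ has mean at most $r^{3/4}$. By Hoeffding's inequality it is at most $2r^{3/4}$, except with probability $\exp(-2\sqrt r)$.

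Condition on such a set $J$ and on the coordinates outside it. The remaining coordinates are independent, lie in $[-t,t]$, and have variances at least $1-Ct^{2-q}$. Hence the conditional mean of $\|P\xi\|^2$ is at least $(1-Ct^{2-q})(r-2r^{3/4})$.

By Talagrand (1995), a convex 1-Lipschitz function of such variables deviates from its median by more than $x$ with probability at most $4\exp\{-x^2/(16t^2)\}$. In particular, the median of $\|P\xi\|$ is within $Ct$ of its root mean square. Taking $x=r^{1/4}$ gives (4) for any $\gamma<\min\{1/4,(q-2)/8\}$.

(b) Borell's lemma gives (A2). The vector $P\xi$ is isotropic and log-concave in the range of $P$. Theorem 1.1 of Guédon and Milman (2011) states that, for $0\le t\le1$,

$$\Pr\big(\,\big|\|P\xi\|-\sqrt r\big|\ge t\sqrt r\,\big)\le C\exp(-c\sqrt r\,t^3).$$

Taking $t=r^{-1/10}$ gives (4) with $\gamma=1/10$.

We now prove the lemmas. Call a random vector $\zeta$ *regular* if $E\zeta\zeta'=I$, $E|v'\zeta|^q\le C$ for all unit $v$, and

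$$\Pr\big(\|P\zeta\|^2<r-Cr^{1-c}\big)\le Cr^{-2}$$

for every projection $P$ of rank $r$. The constants must not depend on the dimension.

**Lemma 1.** *Assume* (A2) *and* (4), *and write* $z=z_1$.

1. *For each* $k>0$ *there is a* $C$ *such that* $\Pr(z'Az<\mathrm{tr}A-Cr^{1-\gamma})\le Cr^{-k}$ *whenever* $0\preceq A\preceq I$ *and* $r\ge\max(1,\mathrm{tr}A)$.
2. *The vector* $z$ *is regular. So is* $(z',w')'$, *for an independent standard normal vector* $w$ *of any dimension.*

**Proof.** 1. Write $A=\int_0^1P_t\,dt$, where $P_t$ is the spectral projection for the eigenvalues above $t$. Let $r_t$ be its rank, and put

$$Y_t=\big(r_t-\|P_tz\|^2-Kr_t^{1-\gamma}-r^{1-\gamma}\big)_+.$$

Then $Y_t=0$ unless $r_t>r^{1-\gamma}$, in which case $EY_t\le Kr_t\exp(-r_t^\gamma)\le Cr^{-k}$. Jensen's inequality gives $\int r_t^{1-\gamma}dt\le r^{1-\gamma}$. Hence

$$\mathrm{tr}A-z'Az\le(K+1)r^{1-\gamma}+\int_0^1Y_t\,dt,$$

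and Markov's inequality completes the argument.

2\. Only the lower tail for $\zeta=(z',w')'$ needs proof. Partitioning $P$ gives

$$\|P\zeta\|^2=z'Az+2z'Fw+w'Dw,$$

with $\mathrm{tr}A+\mathrm{tr}D=r$ and $FF'\preceq A$. Given $z$, the middle term is normal with variance at most $4z'Az$. Except with probability $\exp(-\sqrt r/2)$, it is at least $-2r^{1/4}(z'Az)^{1/2}\ge-r^{-1/4}z'Az-r^{3/4}$. By (6), $w'Dw\ge\mathrm{tr}D-2r^{3/4}$ except with probability $\exp(-\sqrt r)$. Now apply part 1 to $z'Az$.

**Lemma 2.** *Let* $\Xi$ *have* $N-d\ge1$ *i.i.d. regular rows in* $\mathbb R^N$, *where* $d\to\infty$. *Let* $\Pi$ *be the projection on its null space.*

1. *There is an event* $\mathcal A$, *with* $\Pr(\mathcal A)\to1$, *on which* $\Xi$ *has full row rank, and* $E\{\mathrm{tr}(\Xi\Xi')^{-1};\mathcal A\}\le CN/d$.
2. *For nonrandom unit vectors* $v_1,\dots,v_L$ *with* $\log L=o(d)$, *we have* $\max_l\|\Pi v_l\|^2\le\{1+o_P(1)\}d/N$.
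3. *For a nonrandom nonzero matrix* $Q\succeq0$, *we have* $\mathrm{tr}(Q\Pi)=\{1+o_P(1)\}(d/N)\,\mathrm{tr}Q$.

**Proof.** We reveal the rows one at a time, starting from $\Pi_N=I$. Given a projection $\Pi_r$ of rank $r>d$ and the next row $\zeta$, put

$$S=\|\Pi_r\zeta\|^2,\qquad p=S^{-1/2}\Pi_r\zeta,\qquad\Pi_{r-1}=\Pi_r-pp'.$$

If $S=0$, let $p$ be any unit vector in the range of $\Pi_r$. Let $\mathcal A$ be the event that $S\ge r-Cr^{1-c}$ at every step. Then $\Pr(\mathcal A^c)\le C/d$. For large $d$, the rows are linearly independent on $\mathcal A$, and $\Pi_d=\Pi$ there.

Let $t_r$ be the trace of the inverse Gram matrix of the first $N-r$ rows, with $t_N=0$. Block inversion gives

$$t_{r-1}=t_r+(1+\zeta'H\zeta)/S.$$

Here $H$ is the Moore–Penrose inverse of the sum of the outer products of the earlier rows, so $\mathrm{tr}H=t_r$. Successive conditioning yields

$$E(1+t_d;\mathcal A)\le\prod_{r=d+1}^N\Big(1+\frac1{r-Cr^{1-c}}\Big)\le\frac{CN}d,$$

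which proves part 1.

Next fix a unit vector $v$ and put $\pi_r=\|\Pi_rv\|^2$. Write $\Pi_rv=\sqrt{\pi_r}\,f$, with $f$ a unit vector in the range of $\Pi_r$. Then $\pi_{r-1}=\pi_r(1-U)$, where $U=(f'p)^2\in[0,1]$. When $S>0$ we have $U=\xi/S$, with $\xi=(f'\zeta)^2$.

In this paragraph expectations are conditional on the earlier rows. We have $E\xi=1$, $E\xi^{q/2}\le C$ and $ES=r$. Regularity gives

$$EU\le r^{-1}+Cr^{-1-c}.\tag{14}$$

It also gives $E(S-r)_+=E(r-S)_+\le Cr^{1-c}$. With $r^*=r+r^{1-c/2}$, it follows that $\Pr(S>r^*)\le Cr^{-c/2}$. Put $V=\xi1\{S\le r^*\}/r^*$, so that $V\le U$. By Hölder's inequality, $EV\ge r^{-1}-Cr^{-1-c}$ with a smaller $c$. Let $\nu=\min(1,q/2-1)$. Since $e^{-x}\le1-x+x^{1+\nu}$ for $x\ge0$, every $k\ge1$ satisfies

$$E(1-U)^k\le Ee^{-kV}\le1-k/r+Ckr^{-1-c}+C(k/r)^{1+\nu}.\tag{15}$$

Multiplying the bounds (14) and (15) over $r=d+1,\dots,N$ gives

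$$E\pi_d\ge(1-Cd^{-c})\frac dN,\qquad(E\pi_d^k)^{1/k}\le\frac dN\exp\{Cd^{-c}+C(k/d)^\nu\}.\tag{16}$$

For part 2, choose $k\to\infty$ with $\log L=o(k)$ and $k=o(d)$, and use Markov's inequality and the union bound. For part 3, take $k=2$. Then (16) shows that $E(N\pi_d/d-1)^2\to0$ uniformly in $v$. Average this over the eigenvectors of $Q$, with weights proportional to the eigenvalues.

**Lemma 3.** *Assume* (A1)–(A3) *and* $m\to\infty$. *Then* $G$ *exists with probability tending to one, and* $\|G\|=O_P(n/m^2)$. *Under* (A4), *all the* $G_i$ *exist with probability tending to one, and* $\max_i\|G_i\|=O_P(n/m^2)$.

**Proof.** Let $\phi(x)=\min(|x|,1)$. By (A2) and the Paley–Zygmund inequality, $E\phi(v'z_1)\ge c_0>0$ for all unit $v$. Fix a small $\eta>0$ and put $d=\lceil\eta^3m\rceil$ and $\lambda=d^2/n$. The constants below do not depend on $\eta$.

Let $I_1$ index the first $(M-d)_+$ rows and $I_2$ the last $m$ rows. Put $A_0=\sum_{i\in I_1}z_iz_i'$, and $A_i=A_0-z_iz_i'$ for $i\in I_1$.

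If $M\le d$, then $A_0=0$. This is so for large $n$ when $M/n\to0$. Otherwise Lemma 2.1 applies. With probability at least $1-\eta-o(1)$, the matrix $A_0$ then has nullity $d$, and the reciprocals of its nonzero eigenvalues sum to at most $Cn/(\eta d)$. By interlacing, in either case,

$$\lambda\,\mathrm{tr}(A_i+\lambda I)^{-1}\le d+1+Cd/\eta\le C\eta^2m,\qquad i\in I_1\cup\{0\}.$$

Condition on rows in $I_1$ for which this holds, and define

$$\mathcal B_i=\{v:\|v\|=1,\ v'A_iv\le\lambda\},\qquad F_i=\sup_{v\in\mathcal B_i}\Big|\sum_{l\in I_2}\{\phi(v'z_l)-E\phi(v'z_l)\}\Big|.$$

On $\mathcal B_i$ we have $v'(A_i+\lambda I)v\le2\lambda$. Symmetrization, contraction and the Cauchy–Schwarz inequality give

$$EF_i\le4\{2\lambda m\,\mathrm{tr}(A_i+\lambda I)^{-1}\}^{1/2}\le C\eta m\le c_0m/4$$

for small $\eta$. By the bounded differences inequality, $F_i\le c_0m/2$ except with probability $\exp(-c_0^2m/8)$.

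When $F_i\le c_0m/2$, every $v\in\mathcal B_i$ has $\sum_{l\in I_2}\phi(v'z_l)\ge c_0m/3$, even after one term is deleted. The corresponding sum of the $(v'z_l)^2$ is then at least $c_0^2m/9$, which exceeds $\lambda$ for small $\eta$. Unit vectors outside $\mathcal B_i$ satisfy $v'A_iv>\lambda$.

Taking $i=0$ shows that $Z'Z\succeq\lambda I$, and that this remains true when a row outside $I_1$ is deleted. Under (A4), a union bound covers the deletion of each $i\in I_1$ as well. Since $\lambda\ge\eta^6m^2/n$ and $\eta$ is arbitrarily small, the lemma follows.

**Lemma 4.** *Assume* (A1)–(A3) *and* $m\to\infty$. *Let* $v_1,\dots,v_L$ *be nonrandom unit vectors with* $\log L=o(m)$. *Then*

$$\max_{l\le L}\ m\,v_l'Gv_l\le1+o_P(1)\qquad\text{and}\qquad m\,v_1'Gv_1\to_P1.$$

**Proof.** Suppose first that $M/n\to0$. Theorem 1.5 of Srivastava and Vershynin (2013) states that, under (A2), $E\lambda_{\min}(Z'Z/n)\ge1-\varepsilon$ whenever $n\ge C(\varepsilon,q,K)M$. Now $\lambda_{\min}(Z'Z/n)\le\|Zv_1\|^2/n$, and the right side has mean 1 and tends to 1 in probability. Hence $\lambda_{\min}(Z'Z/n)\to_P1$. Both assertions follow from $\|Zv\|^{-2}\le v'Gv\le\|G\|$.

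Now assume (4). Choose $d\to\infty$ with $\log L=o(d)$ and $d=o(m)$. Let $W$ be an independent $n\times(m+d)$ standard normal matrix, and put $\Xi=[Z,W]$. By Lemma 1, Lemma 2 applies to $\Xi$, with $N=n+d\sim n$.

1\. *The null space of* $\Xi$. A vector $(v',w')'$ lies in the null space if and only if

$$(I-ZGZ')Ww=0\qquad\text{and}\qquad v=-GZ'Ww.$$

The first equation defines a subspace of dimension $d$ almost surely. Let the columns of $O$ be an orthonormal basis of it, chosen as a function of $Z$ and $(I-ZGZ')W$. Given $Z$, the latter matrix is independent of $Z'W$. Therefore the $d$ columns of $B=GZ'WO$ are i.i.d. $N(0,G)$ given $Z$.

The null space is spanned by the columns of $(-B',O')'$, whose Gram matrix is $F=I+B'B$. Let $Q$ project on the last $m+d$ coordinates. Then

$$\|\Pi(v',0')'\|^2=v'BF^{-1}B'v,\qquad\mathrm{tr}(Q\Pi)=\mathrm{tr}F^{-1}.\tag{17}$$

2\. *The matrix $F$ is nearly a multiple of the identity.* Put $\rho=1+\mathrm{tr}G$. Apply (6) with $D=G$ and $x=4d$ at each of the at most $9^d$ points of a $1/4$-net of the unit sphere in $\mathbb R^d$. With probability tending to one,

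$$\|F-\rho I\|\le8(d\|G\|\rho)^{1/2}+16d\|G\|.$$

Lemma 3 gives $d\|G\|=o_P(n/m)$. Hence $\|F-\rho I\|=o_P(\rho+n/m)$.

By (17) and Lemma 2.3, the harmonic mean $d/\mathrm{tr}F^{-1}$ of the eigenvalues of $F$ equals $\{1+o_P(1)\}n/m$. This mean lies within $\|F-\rho I\|$ of $\rho$. It follows that $\rho$, and with it every eigenvalue of $F$, equals $\{1+o_P(1)\}n/m$.

3\. *Conclusion.* Given $Z$, the ratio $\|B'v_l\|^2/v_l'Gv_l$ has the $\chi^2_d$ distribution. Since $\log L=o(d)$, these ratios equal $\{1+o_P(1)\}d$ uniformly in $l$. By (17), uniformly in $l$,

$$\|\Pi(v_l',0')'\|^2=\{1+o_P(1)\}\frac dn\,m\,v_l'Gv_l.$$

Parts 2 and 3 of Lemma 2 now give the two assertions.

**Lemma 5.** *Assume* (A1)–(A4). *For every fixed* $\eta>0$, *the quantities in* (10) *satisfy* $\sum_i\mu_i^q=o_P(b^q)$.

**Proof.** By Lemma 3 we may assume that all the $G_i$ exist. Put

$$\ell_i=z_i'G_iz_i,\qquad\alpha_{ij}=\frac{(u_j'G_iz_i)^2}{u_j'G_iu_j},\qquad\ell_{ij}=\ell_i-\alpha_{ij}\ge0.$$

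The Sherman–Morrison formula gives $Gz_i=G_iz_i/(1+\ell_i)$ and $g_j=u_j'G_iu_j(1+\ell_{ij})/(1+\ell_i)$. Hence

$$a_{j,i}^2=\frac{\alpha_{ij}}{(1+\ell_i)(1+\ell_{ij})}.\tag{18}$$

We claim that for each $\kappa\in(0,1)$, with probability tending to one,

$$\min_{i,j}(1+\ell_{ij})\ge n^{1-\kappa}/m.\tag{19}$$

1\. *The lemma follows from* (19). Since $\alpha_{ij}\le\ell_i$, (18) gives $\mu_i^2\le mn^{\kappa-1}$. Thus $(\sum_i\mu_i^q)^{1/q}\le n^{\kappa/2}n^{1/q-1/2}m^{1/2}$.

Also $\alpha_{ij}\le\|G_i\|(f_{ij}'z_i)^2$, where $f_{ij}=G_iu_j/\|G_iu_j\|$. If $G_i$ does not exist, set $f_{ij}=u_j$. Then $f_{ij}$ is independent of $z_i$. By (18), (19) and Lemma 3,

$$a_{j,i}^2\le O_P(n^{2\kappa-1})(f_{ij}'z_i)^2$$

uniformly in $i$ and $j$. Condition (A2) gives $E\sum_{i,j}|f_{ij}'z_i|^q\le Kn^2$. Thus $(\sum_i\mu_i^q)^{1/q}=O_P(n^{\kappa}n^{2/q-1/2})$. Now take $\kappa<\eta$.

2\. *Proof of* (19). The claim is trivial if $m\ge n^{1-\kappa}$, which covers the case $M/n\to0$. We may therefore assume (4) and $m<n^{1-\kappa}$. Put $R=mn^{\kappa/2}$ and $\lambda=R^2/n$, so that $m$ and $\lambda$ are both at most $Rn^{-\kappa/2}$. Define

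$$H=(Z'Z+\lambda I)^{-1},\qquad H_i=(Z'Z-z_iz_i'+\lambda I)^{-1},\qquad\Phi=\lambda\,\mathrm{tr}H.$$

The identity $M-\Phi=\sum_iz_i'Hz_i$ and the Cauchy–Schwarz inequality give

$$m+\Phi=\sum_i\frac1{1+z_i'H_iz_i}\ge\frac{n^2}{\sum_i(1+z_i'H_iz_i)}.$$

Each ratio $z_i'H_iz_i/\mathrm{tr}H_i$ has mean 1, so their sum is at most $n\log n$ with probability tending to one. By interlacing, $\Phi\le\lambda\,\mathrm{tr}H_i\le\Phi+1$. Therefore

$$(m+\Phi)\{\lambda+(\Phi+1)\log n\}\ge n\lambda=R^2.$$

For large $n$ this forces $\Phi\ge R/\log n$.

Next, $\ell_{ij}=\max\{2v'z_i-v'G_i^{-1}v:\ v'u_j=0\}$. Replacing $G_i^{-1}$ by the larger matrix $H_i^{-1}$ shows that $\ell_{ij}\ge z_i'A_{ij}z_i/\lambda$, where

$$A_{ij}=\lambda\Big(H_i-\frac{H_iu_ju_j'H_i}{u_j'H_iu_j}\Big).$$

This matrix is independent of $z_i$, and it satisfies $0\preceq A_{ij}\preceq I$ and $\mathrm{tr}A_{ij}\ge\Phi-1$. By Lemma 1.1, for large $n$,

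$$\Pr\big(\mathrm{tr}A_{ij}\ge n^{\kappa/4},\ z_i'A_{ij}z_i<\mathrm{tr}A_{ij}/2\big)\le Cn^{-3}.$$

Take a union bound over the at most $n^2$ pairs $(i,j)$. With probability tending to one,

$$\min_{i,j}\ell_{ij}\ge\frac{R/\log n-1}{2\lambda}\ge\frac n{3R\log n}\ge\frac{n^{1-\kappa}}m.$$

This proves (19).
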